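\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ci}{c_{\mathsf{ini}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof that Gradient EM Converges for General Agnostic Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an agnostic mixture problem, $k$ parametric functions are fitted to data for which no generative model is assumed. Ghosh \cite{ghosh2026} studies this problem for smooth and strongly convex losses. His main theorem says that a well initialized gradient EM step contracts toward the population loss minimizers, up to an error floor.

We give a short proof. With its weights held fixed, the update is a gradient step on one strongly convex function, so the only error is the gradient of that function at the target. This yields the same contraction factor and probability, a floor with no square-root term, and a guarantee that needs no re-sampling. The statement printed in \cite{ghosh2026} omits a bound on the step size and one factor of the smoothness constant. We restore both, and show by counterexamples that it is false without them.
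\end{abstract}

\section{Introduction}
Let $z_i=(x_i,y_i)\in\R^d\times\R$, $i\in[n]$, be independent draws from a distribution $\mathcal D$. We wish to fit them with a list of $k$ functions, parameterized by $\theta_1,\dots,\theta_k\in\R^d$. A \emph{base} loss $F(z;\theta)\ge0$ measures the fit of one parameter. The list is scored by the \emph{soft-min} loss at inverse temperature $\beta\ge0$:
\begin{align*}
\ell(\theta_1,\dots,\theta_k;z)&=\sum_{j=1}^k p_j(z)F(z;\theta_j),\\
p_j(z)&=\frac{e^{-\beta F(z;\theta_j)}}{\sum_{l=1}^k e^{-\beta F(z;\theta_l)}}.
\end{align*}
The target $(\theta_1^*,\dots,\theta_k^*)$ is a minimizer of $\mathcal L=\E_{z\sim\mathcal D}\,\ell$.

The agnostic viewpoint was developed for mixed linear regression in \cite{pal2022,ghosh2024}. Ghosh \cite{ghosh2026} extends it to all smooth and strongly convex base losses. We simplify the proof of his convergence theorem for gradient EM, and we know of no earlier proof other than the one in \cite{ghosh2026}.

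\subsection{Setup}
The hypotheses are those of \cite{ghosh2026}. Let
\[
S_j^*=\{z: F(z;\theta_j^*)<F(z;\theta_l^*)\text{ for all }l\ne j\}.
\]
As in the proof in \cite{ghosh2026}, these sets are taken to partition the sample space, up to a null set.

\begin{assumption}[Strong Convexity and Smoothness]\label{asm:loss}
There are $0<m\le M$ such that, for almost every $z$, the function $f=F(z;\cdot)$ satisfies, for all $u,v$,
\begin{align*}
\|\nabla f(u)-\nabla f(v)\|&\le M\|u-v\|,\\
\langle\nabla f(u)-\nabla f(v),u-v\rangle&\ge m\|u-v\|^2.
\end{align*}
\end{assumption}

\begin{assumption}[Misspecification and Separation]\label{asm:geom}
For each $l\in[k]$ we have $\Pr(z\in S_l^*)\ge\pi_{\min}>0$. For almost every $z\in S_l^*$ and every $j\ne l$,
\[
F(z;\theta_l^*)\le\epsilon,\quad \|\nabla F(z;\theta_l^*)\|\le\epsilon_1,\quad F(z;\theta_j^*)>\Delta.
\]
\end{assumption}

\subsection{Summary of Contributions}
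The argument in \cite{ghosh2026} splits the update into a sum over $S_j^*$ and a sum over the other clusters. It estimates the two by separate calculations at the current iterate, using two lemmas on the weights. In the first sum the misspecification enters a squared distance, which leaves a square root in the error floor.

We keep the update whole. Every sample, whatever its cluster, adds a convex term to the objective of the gradient step, so all samples can stay in a single contraction estimate. Misspecification and leakage between clusters then enter through one vector, outside the square. The facts needed about the weights all follow from one ratio bound. The complete proof has two short steps and one lemma.

\subsection{Other Related Works}
The weighted objective we use is the classical EM surrogate \cite{dempster1977}. Treating gradient EM as a perturbed gradient method is due to Balakrishnan, Wainwright and Yu \cite{bwy2017}. They fix the weights at the target, and need a stability condition to control the change of weights. We fix them at the current iterate, so no such comparison arises. For Gaussian mixtures, \cite{zhao2020,segol2021} write the error of exact EM as a weighted residual at the target divided by the total weight. Our proof uses the analogues of these two quantities.

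Hard and soft assignments with smooth, strongly convex losses also appear in clustered federated learning \cite{ghosh2020,chu2022}. The two first-order loss estimates in Lemma~\ref{lem:weights} and the count of samples in $S_j^*$ come from \cite{ghosh2026}, and are derived again here.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$. Norms are Euclidean, gradients are taken in the parameter, and $\mathbf 1\{\cdot\}$ is an indicator.

\section{Main Results: Algorithm and Theoretical Guarantees}

\subsection{Algorithm}
An iteration of gradient EM takes estimates $\theta_1,\dots,\theta_k$, a step size $\gamma$ and a batch $z_1,\dots,z_{n'}$. It computes the weights $p_j(z_i)$ at these estimates and returns
\[
\theta_j^+=\theta_j-\frac{\gamma}{n'}\sum_{i=1}^{n'}p_j(z_i)\nabla F(z_i;\theta_j),\qquad j\in[k].
\]
In \cite{ghosh2026}, each of $T$ iterations uses a new batch of size $n'=\lfloor n/T\rfloor$.

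\subsection{Theoretical Guarantees}
Given an initialization parameter $\ci>0$, put
\[
a=\epsilon+\epsilon_1\ci+\tfrac M2\ci^2,\qquad b=\Delta-(\epsilon_1+2M)\ci.
\]
The quantities $\eta,\eta'$ of \cite{ghosh2026} are
\[
\eta=1-\frac{e^{-\beta a}}{1+(k-1)e^{-\beta b}},\qquad \eta'=e^{-\beta(b-a)}.
\]

\begin{theorem}[Gradient EM]\label{thm:main}
Let Assumptions~\ref{asm:loss} and~\ref{asm:geom} hold, with $\max_l\|\theta_l^*\|\le1$. Let $0<\gamma<2/M$ and $c=1-\gamma M/2$. For each $j\in[k]$, with probability at least $1-\exp(-\pi_{\min}n'/8)$, all estimates with
\begin{equation}\label{eq:init}
\|\theta_l-\theta_l^*\|\le\ci\|\theta_l^*\|\quad\text{for every }l\in[k]
\end{equation}
satisfy
\begin{equation}\label{eq:main}
\|\theta_j^+-\theta_j^*\|\le r\|\theta_j-\theta_j^*\|+\zeta_0,
\end{equation}
where
\[
r=\bigl(1-c\gamma\pi_{\min}m(1-\eta)\bigr)^{1/2},\quad \zeta_0=\gamma(\epsilon_1+2M\eta').
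\]
In particular, for $\gamma\le1/M$ the bound holds with the universal constant $c=1/2$.
\end{theorem}

Section~\ref{sec:proof} contains the proof. The first two remarks compare this statement with \cite[Theorem~1]{ghosh2026}.

\begin{remark}[Error Floor]\label{rem:floor}
The floor printed in \cite{ghosh2026} is
\[
\zeta=\gamma\epsilon_1+(\gamma\epsilon_1\ci)^{1/2}+\gamma\eta'(2+\epsilon_1+M\ci).
\]
The summand $2$ arises there as a bound on $M\|\theta_1^*-\theta_j^*\|$, so it should be $2M$. Our $\zeta_0$ is always smaller than the corrected floor.

Even without the correction, $\zeta_0\le\zeta$ whenever $M\le1$ or $4\gamma M^2\eta'^2\le\epsilon_1\ci$. So if $M\le1$ or $\epsilon_1>0$, Theorem~\ref{thm:main} gives the printed inequality exactly, for all sufficiently small $\gamma$. In the remaining case the printed inequality can fail for every $\gamma>0$ (Example~\ref{ex:floor}).
\end{remark}

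\begin{remark}[Step Size and Probability]
The theorem in \cite{ghosh2026} does not restrict $\gamma$, although the remark after it takes $\gamma$ small. Its proof avoids a restriction by using $\|\nabla F\|\le\epsilon_1$ at the iterate, whereas this is assumed only at the target. Our range $\gamma<2/M$ cannot be enlarged (Example~\ref{ex:step}).

As in the proof in \cite{ghosh2026}, the probability refers to a given $j$. Covering all $j$ at once multiplies the failure bound by $k$. Example~\ref{ex:step} also shows that some dependence on $k$ is then necessary.
\end{remark}

\begin{remark}[No Re-sampling]
The event in Theorem~\ref{thm:main} does not depend on the estimates, so every iteration may reuse all $n$ samples. If $\zeta_0\le(1-r)\ci\min_l\|\theta_l^*\|$, then \eqref{eq:main} preserves \eqref{eq:init}. Starting from \eqref{eq:init}, induction gives
\[
\|\theta_j^{(T)}-\theta_j^*\|\le r^T\|\theta_j^{(0)}-\theta_j^*\|+\frac{\zeta_0}{1-r}
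\]
for all $j$ and $T$, with probability at least $1-ke^{-\pi_{\min}n/8}$. This answers the question on re-sampling in \cite{ghosh2026}. For linear regression with Gaussian covariates, gradient EM without re-sampling is treated in \cite{ghosh2024}.
\end{remark}

\subsection{Proof Sketch}
Let $Q$ be the batch average of the base losses, weighted by the current $p_j(z_i)$. The map $\theta\mapsto\theta-\gamma\nabla Q(\theta)$ sends $\theta_j$ to $\theta_j^+$. It contracts distances by the factor $r$ once the batch has enough points in $S_j^*$, and it moves $\theta_j^*$ by at most $\zeta_0$. The triangle inequality gives \eqref{eq:main}.

\subsection{Conclusion and Open Problems}
Convergence of gradient EM in this model reduces to the contraction of one gradient step. The reduction uses convexity and smoothness of each sample's loss. It would be useful to know what remains true when these hold only on average over each cluster.

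\section{Proof of the Theorem}\label{sec:proof}
We use two textbook results. A convex $f$ on $\R^d$ with $M$-Lipschitz gradient satisfies \cite[Theorem~2.1.5]{nesterov2004}
\begin{gather}
f(u)\le f(v)+\langle\nabla f(v),u-v\rangle+\tfrac M2\|u-v\|^2,\label{eq:upper}\\
\|\nabla f(u)-\nabla f(v)\|^2\le M\langle\nabla f(u)-\nabla f(v),u-v\rangle.\label{eq:coco}
\end{gather}
A binomial variable $N$ with mean $\mu$ satisfies the Chernoff bound $\Pr(N\le\mu/2)\le e^{-\mu/8}$ \cite[Theorem~4.5]{mu2005}.

\emph{Contraction:} Hold the weights at their current values and set
\[
Q(\theta)=\frac1{n'}\sum_{i=1}^{n'}p_j(z_i)F(z_i;\theta),\quad w=\frac1{n'}\sum_{i=1}^{n'}p_j(z_i).
\]
Then $Q$ is $mw$-strongly convex, and it is $M$-smooth because $w\le1$. With $u=\theta_j-\theta_j^*$ and $g=\nabla Q(\theta_j)-\nabla Q(\theta_j^*)$, the update reads
\begin{equation}\label{eq:identity}
\theta_j^+-\theta_j^*=(u-\gamma g)-\gamma\nabla Q(\theta_j^*).
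\end{equation}
By \eqref{eq:coco} and then strong convexity,
\begin{align*}
\|u-\gamma g\|^2&\le\|u\|^2-\gamma(2-\gamma M)\langle g,u\rangle\\
&\le(1-2c\gamma mw)\|u\|^2.
\end{align*}

\emph{Completing the proof:} Let $N_j$ count the batch points in $S_j^*$. Averaging Lemma~\ref{lem:weights} below over the batch gives
\[
w\ge(1-\eta)N_j/n',\qquad \gamma\|\nabla Q(\theta_j^*)\|\le\zeta_0.
\]
By the Chernoff bound, $N_j\ge\pi_{\min}n'/2$ with probability at least $1-e^{-\pi_{\min}n'/8}$. On this event $\|u-\gamma g\|\le r\|u\|$, and \eqref{eq:identity} yields \eqref{eq:main}. \hfill$\blacksquare$

\subsection{Auxiliary Lemma}
\begin{lemma}\label{lem:weights}
In the setting of Theorem~\ref{thm:main}, for almost every $z$, all estimates satisfying \eqref{eq:init} and all $j\in[k]$,
\begin{gather*}
p_j(z)\ge(1-\eta)\mathbf 1\{z\in S_j^*\},\\
p_j(z)\|\nabla F(z;\theta_j^*)\|\le\epsilon_1+2M\eta'.
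\end{gather*}
\end{lemma}

\emph{Proof of Lemma:} Let $z\in S_l^*$, and drop $z$ from the notation. Take $j\ne l$. Since $\|\theta_j^*-\theta_l^*\|\le2$, smoothness gives $\|\nabla F(\theta_j^*)\|\le\epsilon_1+2M$. Each estimate is within $\ci$ of its target, so convexity and \eqref{eq:upper} give
\begin{align*}
F(\theta_j)&\ge F(\theta_j^*)-\|\nabla F(\theta_j^*)\|\ci\ge b,\\
F(\theta_l)&\le F(\theta_l^*)+\|\nabla F(\theta_l^*)\|\ci+\tfrac M2\ci^2\le a.
\end{align*}
Hence $p_j\le\eta'p_l$. Summing the weights and using $a\ge0$ proves the first claim:
\[
\frac1{p_l}\le1+(k-1)\eta'\le e^{\beta a}+(k-1)\eta'=\frac1{1-\eta}.
\]
The left side of the second claim is at most $\epsilon_1$ for the index $l$. For $j\ne l$ it is at most $p_j(\epsilon_1+2M)\le\epsilon_1+2M\eta'$. \hfill$\blacksquare$

\subsection{Why the Corrections Are Needed}
The examples below are not used in the proof. They concern the inequality printed in \cite{ghosh2026}: that is, \eqref{eq:main} with the floor $\zeta$ of Remark~\ref{rem:floor} and failure probability $c_1e^{-c_2\pi_{\min}n'}$, for universal $c,c_1,c_2>0$. Fix any $0<\ci\le1/100$.

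\begin{example}[Step Size and Probability]\label{ex:step}
Let $x$ be uniform on $\{e_1/2,\dots,e_k/2\}$, where the $e_j$ are the standard basis of $\R^k$. Let $F=\frac12\|\theta-x\|^2$, so $m=M=1$. Fix $k,n',\gamma$ and let $\beta\to\infty$.

At the list $(e_j/2)_j$ we have $\mathcal L=O(e^{-\beta/4})$. Since $\ell\ge\min_jF(z;\theta_j)$, any list that does as well lies within $O(e^{-\beta/8})$ of this one, after relabeling. So a minimizer exists, and the hypotheses hold with $\pi_{\min}=1/k$, $\Delta=1/5$ and $\epsilon,\epsilon_1,\eta'=O(e^{-\beta/8})$. Moreover $\zeta=O(e^{-\beta/16})$, which is negligible next to $1-\eta\sim e^{-\beta\ci^2/2}$.

Start from $\theta_j=(1+\ci)\theta_j^*$. Each weight is within $O(\eta')$ of $\mathbf 1\{z\in S_j^*\}$, so
\[
\theta_j^+-\theta_j^*=(1-\gamma N_j/n')(\theta_j-\theta_j^*)+O(e^{-\beta/8}).
\]
The printed inequality requires the distance to fall by an amount of order $1-\eta$. For large $\beta$ it therefore fails whenever $|1-\gamma N_j/n'|\ge1$.

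If $k=1$ and $\gamma\ge2/M$, this happens surely. For any $\gamma$, it happens when $N_j=0$. If $n'=Ck$ with $C$ an arbitrarily large fixed integer, some $N_j$ vanishes with probability tending to one as $k\to\infty$ (the coupon collector problem). Thus universal $c_1,c_2$ cannot cover all $j$ at once.
\end{example}

\begin{example}[The Factor $M$]\label{ex:floor}
Let $d=1$ and $k=2$, and let $y$ be uniform on $\{-1,1\}$. Define
\[
f(v)=\frac{v^2}{80}+\begin{cases}5v^2,&|v|\le1/10,\\ |v|-1/20,&|v|>1/10.\end{cases}
\]
Then $f(2)=2$, $f'(2)=1.05$, $|f'|\le1.1$ on $[-3,3]$, and $f(v)\ge0.95\min(v^2,1)$. Take $F=\lambda f(\theta-y)$ with $\lambda=1000$, so $m=25$ and $M=10025$. Take $\beta=\tau/\lambda$, where $\tau\in(0.5,0.65)$ solves $2\tau=1+e^{-2\tau}$.

We first find the minimizer of $\mathcal L$. The soft-min of two losses $\lambda A,\lambda B$ is $\lambda(A+h(B-A))$, where $h(D)=D/(1+e^{\tau D})$. The choice of $\tau$ gives $h'(2)=0$ and $h(2)=2-1/\tau<0.47$. With $v=\tau D/2$,
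\[
h''(D)=-\frac\tau2\cdot\frac{1-v\tanh v}{\cosh^2v}\ge-\frac\tau2,
\]
so $h(D)\ge h(2)-\frac\tau4(D-2)^2$.

Suppose $\mathcal L(\theta_1,\theta_2)\le\mathcal L(1,-1)=\lambda h(2)$. Then $\min_jf(\theta_j-y)\le2h(2)<0.95$ for both labels. After relabeling, $\theta_1=1+s$ and $\theta_2=-1-t$ with $|s|,|t|<1$. The two gaps $f(2+t)-f(s)$ and $f(2+s)-f(t)$ are within $1.1(|s|+|t|)$ of $2$. Therefore
\begin{align*}
\mathcal L/\lambda-h(2)&\ge\tfrac{0.95}2(s^2+t^2)-\tfrac{1.21\tau}4(|s|+|t|)^2\\
&\ge0.08(s^2+t^2),
\end{align*}
which forces $s=t=0$. So the minimizer is $(1,-1)$, up to order.

The hypotheses now hold with $\epsilon=\epsilon_1=0$, $\pi_{\min}=1/2$ and $\Delta=\lambda$. These give $b>a$, so $\eta'<1$ and $\zeta\le\gamma(2+M\ci)<103\gamma$.

Start at the minimizer itself. A sample with $y=1$ has gradient zero at $\theta_1^*$. A sample with $y=-1$ has gradient $1050$ and weight $1/(1+e^{2\tau})>1/5$. With probability at least $1/2$, at least half the batch has $y=-1$, and then
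\[
|\theta_1^+-\theta_1^*|>105\gamma>\zeta.
\]
The printed inequality thus fails with probability at least $1/2$, for every $n'$ and every $\gamma>0$.
\end{example}

\end{document}
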